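\documentclass[11pt,a4paper]{article}
\usepackage[left=3.5cm, right=3.5cm, top=2cm, bottom=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}_p}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Orb}{\tilde{\mathcal{O}}}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\begin{center}
  \Large
  \textbf{Optimal designs for two-level interaction models under symmetric
    restrictions: a short proof by plane convexity}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  Freise and Schwabe determined $D$-optimal designs for $K$ two-level
  factors with all two-factor interactions when the number of high levels
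  in a run must lie between $L$ and $K-L$. Up to a threshold for $L$, three
  symmetric orbits reproduce the information matrix of the full factorial
  design. Beyond it, only the outermost and the central orbit are used. We
  derive both statements from the fact that a diagonal cuts a convex
  polygon into two convex polygons. The information matrix is neither
  inverted nor explicitly diagonalized, and the equivalence theorem is not
  needed. The argument extends to all concave criteria that depend only on
  the eigenvalues.
\end{abstract}

\section{Introduction}
Test items are often generated from a list of $K$ rules, each of which is
switched on or off. A calibration experiment then measures how the rules
and their pairwise interactions contribute to the difficulty of an item.
Since very easy and very hard items are of little use, one may admit only
items with at least $L$ and at most $K-L$ active rules. For $L>0$ this
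excludes the full factorial design, and one has to ask whether information
is lost and what should be used instead.

\citet*{FHS} answered these questions for main effects, and \citet{FS} for
the model with two-factor interactions. The main result of the latter
paper is a dichotomy at an explicit threshold $B_K$, stated there as
Theorems~1 and~2. For $L\le B_K$ their proof constructs fully efficient
designs, separately for even and odd $K$. For $L>B_K$ it computes the
spectrum of the interaction block, characterizes nonsingularity, inverts
the information matrix, and goes through the possible shapes of a quartic
sensitivity function in order to apply the equivalence theorem of
\citet{KW}. We know of no other proof.

Here all these steps are replaced by one observation. The invariant designs
on the full cube are represented by the points of a convex polygon, and the
restriction cuts this polygon along a diagonal. If the point of the full
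factorial design survives the cut, it is a mixture of three surviving
vertices. If it does not, then moving towards it improves a design until
the diagonal is reached, and the diagonal involves only two orbits.

The theorems, the reduction by invariance to two moments, and the use of
the variance bound of \citet{Muilwijk} and \citet{BD} to exclude full
efficiency are due to \citet{FS}. Both they and \citet{FHS} also compare
with the unrestricted optimum, by way of the sensitivity function. The
geometry of moment spaces is classical \citep{KS}; for related complete
class results on permutation invariant regions see \citet{Cheng} and
\citet*{DHP}. Fully efficient designs are the $4$-wise uniform
distributions of computer science. In that setting \citet*{BHLV} found the
order of magnitude of the threshold for every strength, and
\citet*[Lemma~20]{DILV} used Carath\'eodory's theorem to reduce the number
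of orbits, as we do. Our contribution is the use of the diagonal cut to
obtain both halves of the dichotomy. We rely only on Carath\'eodory's
theorem in the plane, the inequality of arithmetic and geometric means, and
the strict concavity of $\log\det$ on positive definite matrices.

Section~\ref{sec:model} fixes the notation. Section~\ref{sec:info}
expresses the information matrix through two moments, and
Section~\ref{sec:polygon} describes their range. The theorems are stated in
Section~\ref{sec:optimal} and discussed in Section~\ref{sec:discussion}.
The appendix contains the proofs.

\section{Model, Information and Invariance}
\label{sec:model}
Let $K\ge2$ and $0\le L<K/2$ be integers. At a setting
$\bm{x}\in\{-1,+1\}^K$ the mean response is
$\bm{f}(\bm{x})^\top\bm{\beta}$, where
\begin{equation*}
  \bm{f}(\bm{x})=(1,x_1,\ldots,x_K,x_1x_2,x_1x_3,\ldots,x_{K-1}x_K)^\top
\end{equation*}
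has $p=1+K(K+1)/2$ components. Errors are uncorrelated with equal variance.
The design region $\X_L$ consists of the settings with at least $L$ and at
most $K-L$ entries $+1$, so that $\X_0$ is the full cube. An (approximate)
design on $\X_L$ is a probability distribution $\xi$ on this set, and its
information matrix is
\begin{equation*}
  \M(\xi)=\E_\xi[\bm{f}\bm{f}^\top]\,.
\end{equation*}
A design is $D$-optimal if it maximizes $\det\M(\xi)$ among all designs on
$\X_L$. Such a design exists by compactness. The full factorial design
$\xi_0$, which is uniform on $\X_0$, has $\M(\xi_0)=\I$.

Consider the group generated by the permutations of the coordinates and by
$\bm{x}\mapsto-\bm{x}$. Its orbits are the \emph{symmetric orbits}
$\Orb_0,\ldots,\Orb_c$, where $c=\lfloor K/2\rfloor$ and $\Orb_k$ contains
the settings with $k$ or $K-k$ entries $+1$. Thus
$\X_L=\Orb_L\cup\dots\cup\Orb_c$. We write $\tilde\xi_k$ for the uniform
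design on $\Orb_k$ and call mixtures of these designs \emph{symmetric
  invariant}.

We recall the usual symmetrization \citep[see][]{Pukelsheim}. Averaging a
design $\xi$ over the group gives a symmetric invariant design $\bar\xi$
with the same mass on every $\Orb_k$. Each group element acts on $\bm{f}$
by a signed permutation matrix $\mathbf{Q}$, so $\M(\bar\xi)$ is an average
of matrices $\mathbf{Q}\M(\xi)\mathbf{Q}^\top$ with the same eigenvalues as
$\M(\xi)$. Concavity of $\log\det$ yields
\begin{equation}
  \label{eq:sym}
  \det\M(\bar\xi)\ge\det\M(\xi)\,.
\end{equation}

\section{Structure of the Information Matrix}
\label{sec:info}
The statistic $T(\bm{x})=(x_1+\dots+x_K)^2$ takes the value $t_k=(K-2k)^2$
on $\Orb_k$. These values satisfy $t_0>\dots>t_c=r$, where $r=0$ for even
$K$ and $r=1$ for odd $K$. To a design we attach its \emph{moment point}
\begin{equation*}
  \bm\mu(\xi)=(\E_\xi[T],\,\E_\xi[T^2])\in\mathbb{R}^2\,.
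\end{equation*}
The next lemma is all that we need to know about the off-diagonal entries
of the information matrix.

\begin{lemma}
  \label{lem:affine}
  For symmetric invariant designs $\bar\xi$ on $\X_0$, the matrix
  $\M(\bar\xi)$ is an affine function of $\bm\mu(\bar\xi)$. Every design
  with information matrix $\I$, and in particular $\xi_0$, has the moment
  point
  \begin{equation*}
    \bm{z}_0=(K,\,3K^2-2K)\,.
  \end{equation*}
\end{lemma}

\section{The Moment Polygon}
\label{sec:polygon}
The points $\bm{v}_k=\bm\mu(\tilde\xi_k)=(t_k,t_k^2)$ lie in order along a
parabola. The moment points of designs on $\X_L$ form the polygon
\begin{equation*}
  \Pol_L=\conv\{\bm{v}_L,\ldots,\bm{v}_c\}\,,
\end{equation*}
possibly a segment or a point, and each point of $\Pol_L$ is attained by a
symmetric invariant design on $\X_L$. Note that
$\bm{z}_0=\bm\mu(\xi_0)\in\Pol_0$. The affine function
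\begin{equation*}
  h(a,b)=(r+t_L)\,a-b-r\,t_L
\end{equation*}
satisfies $h(t,t^2)=(t-r)(t_L-t)$. Hence it vanishes on the chord from
$\bm{v}_c$ to $\bm{v}_L$, and
\begin{equation}
  \label{eq:h}
  h(\bm\mu(\xi))=\E_\xi[(T-r)(t_L-T)]\,.
\end{equation}
Cutting $\Pol_0$ along this chord leaves exactly $\Pol_L$.

\begin{lemma}
  \label{lem:cut}
  $\Pol_L=\{\bm{z}\in\Pol_0 :\ h(\bm{z})\ge0\}$.
\end{lemma}

It remains to see on which side of the cut $\bm{z}_0$ lies. Put
\begin{equation*}
  \tau=3K-2+2r=
  \begin{cases}3K-2,&K\text{ even},\\ 3K,&K\text{ odd},\end{cases}
  \qquad\text{and}\qquad
  B_K=\frac{K-\sqrt{\tau}}{2}\,.
\end{equation*}
As $r^2=r$, we have $(K-r)\tau=3K^2-2K-rK$, and so
$h(\bm{z}_0)=(K-r)(t_L-\tau)$. Therefore
\begin{equation}
  \label{eq:threshold}
  h(\bm{z}_0)\ge0
  \quad\Longleftrightarrow\quad (K-2L)^2\ge\tau
  \quad\Longleftrightarrow\quad L\le B_K\,.
\end{equation}

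\section{Optimal Designs}
\label{sec:optimal}
The following two statements contain Theorems~1 and~2 and Corollary~1 of
\citet{FS}, as well as their remark on uniqueness. Wide bounds come first.

\begin{theorem}
  \label{thm:wide}
  A design on $\X_L$ with information matrix $\I$ exists if and only if
  $L\le B_K$. In that case it can be chosen symmetric invariant and
  supported on at most three symmetric orbits, and it is $D$-optimal.
\end{theorem}

For narrow bounds the relevant designs are
\begin{equation*}
  \zeta_w=2w\,\tilde\xi_L+(1-2w)\,\tilde\xi_c\,,\qquad 0\le w\le 1/2\,.
\end{equation*}
They give mass $w$ to the settings with $L$ active rules, mass $w$ to those
with $K-L$ active rules, and the rest to the central symmetric orbit.

\begin{theorem}
  \label{thm:narrow}
  Let $B_K<L<K/2$.
  \begin{enumerate}
  \item[(a)] Every $D$-optimal design on $\X_L$ is supported on
    $\Orb_L\cup\Orb_c$. If $w^*$ maximizes $\det\M(\zeta_w)$, then
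    $\zeta_{w^*}$ is $D$-optimal on $\X_L$.
  \item[(b)] No other symmetric invariant design is $D$-optimal. If $L<c$,
    then $\M(\zeta_{w^*})$ is nonsingular and $0<w^*<1/2$.
  \end{enumerate}
\end{theorem}

The case $L=c$ can occur only for odd $K$. The region is then a single
symmetric orbit, on which no design can estimate all parameters.

As an illustration take $K=8$, so that $\bm{z}_0=(8,176)$. For $L=2$ the
polygon is the triangle with vertices $(0,0)$, $(4,16)$ and $(16,256)$. Its
upper side passes through $(8,128)$, below $\bm{z}_0$. The optimum
therefore lies on this side, and items with three or five rules are not
used. For $L=1$ the vertex $(36,1296)$ is added, the upper side passes
through $(8,288)$, and $\bm{z}_0$ becomes attainable.

The proof of Theorem~\ref{thm:wide} needs no formulas for the weights, but
the particular designs of \citet{FS} are easily recovered.

\begin{corollary}
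  \label{cor:weights}
  If $L=B_K$, then $\M(\zeta_w)=\I$ for $2w=(K-r)/(\tau-r)$. If $L<B_K$,
  there is an $\ell$ with $L<\ell<c$ and $K\le t_\ell\le\tau$. For any such
  $\ell$ the weights
  \begin{equation*}
    W_L=\frac{(K-r)(\tau-t_\ell)}{(t_L-r)(t_L-t_\ell)}\,,\quad
    W_\ell=\frac{(K-r)(t_L-\tau)}{(t_\ell-r)(t_L-t_\ell)}\,,\quad
    W_c=1-W_L-W_\ell
  \end{equation*}
  are nonnegative, and
  $\M(W_L\tilde\xi_L+W_\ell\tilde\xi_\ell+W_c\tilde\xi_c)=\I$.
\end{corollary}

\citet{FS} remark that their findings carry over to other criteria. The
present argument gives a precise version, which includes $A$- and
$E$-optimality in their concave forms.

\begin{corollary}
  \label{cor:criteria}
  Let $\Phi$ be a real-valued concave function on the nonnegative definite
  $p\times p$ matrices which depends only on the eigenvalues. For
  $L\le B_K$ the designs of Theorem~\ref{thm:wide} maximize
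  $\Phi(\M(\xi))$. For $L>B_K$ and every design $\xi$ on $\X_L$ there is a
  $w$, independent of $\Phi$, such that
  $\Phi(\M(\zeta_w))\ge\Phi(\M(\xi))$.
\end{corollary}

\section{Discussion}
\label{sec:discussion}
In terms of the orbit weights, the restriction to $\X_L$ consists of $L$
separate conditions. Lemma~\ref{lem:cut} turns them into a single linear
inequality. The dichotomy is then the familiar one for concave maximization
under one constraint: either the unconstrained maximum is feasible, or the
constraint is active. This explains why the threshold and the two orbits
are the same for all criteria in Corollary~\ref{cor:criteria}. The criterion
matters only for the remaining maximization over $w$. For the determinant,
numerical values of $w^*$ are tabulated in \citet{FS}.

The symmetry of the bounds is what makes the problem planar. With
asymmetric bounds the odd moments need not vanish, and the polygon is
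replaced by a polytope of dimension up to four. Deleting outer orbits may
then create several new facets, and our argument does not settle that case.

\section*{Appendix A: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
  Let $e_j$ be the sum of all products of $j$ distinct coordinates of
  $\bm{x}$, with $e_j=0$ for $j>K$. Expanding and using $x_i^2=1$ gives
  \begin{equation}
    \label{eq:expand}
    T=K+2e_2\,,\qquad T^2=3K^2-2K+(12K-16)\,e_2+24\,e_4\,.
  \end{equation}
  Thus $\E_\xi[e_2]$ and $\E_\xi[e_4]$ are affine functions of
  $\bm\mu(\xi)$. Each entry of $\bm{f}\bm{f}^\top$ is a product of $j\le4$
  distinct coordinates. Under a symmetric invariant design $\bar\xi$ its
  expectation is $1$ for $j=0$, zero for odd $j$, and
  $\E_{\bar\xi}[e_j]/\binom{K}{j}$ for $j=2,4$. This proves the first claim.

  Every term of $e_2$ and $e_4$ is an off-diagonal entry of
  $\bm{f}\bm{f}^\top$. So $\M(\xi)=\I$ implies
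  $\E_\xi[e_2]=\E_\xi[e_4]=0$, and \eqref{eq:expand} gives
  $\bm\mu(\xi)=\bm{z}_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
  The value $h(\bm{v}_k)=(t_k-r)(t_L-t_k)$ is nonnegative for $k\ge L$ and
  negative for $k<L$. This gives the inclusion ``$\subset$'' and settles
  $L=0$.

  Let $L>0$ and $\bm{z}\in\Pol_0$ with $h(\bm{z})\ge0$. Then $\bm{z}$ lies
  on a segment from some $\bm{y}\in\Pol_L$ to some
  $\bm{y}'\in\conv\{\bm{v}_0,\ldots,\bm{v}_{L-1}\}$. Since $h(\bm{y}')<0$,
  the segment from $\bm{z}$ to $\bm{y}'$ contains a point $\bm{u}=(a,b)$
  with $h(\bm{u})=0$. Like all points of $\Pol_0$ it satisfies $b\ge a^2$.
  Hence
  \begin{equation*}
    0=h(a,b)\le h(a,a^2)=(a-r)(t_L-a)\,,
  \end{equation*}
  that is, $r\le a\le t_L$. Together with $h(\bm{u})=0$ this places
  $\bm{u}$ on the chord from $\bm{v}_c$ to $\bm{v}_L$. So $\bm{z}$ lies
  between the points $\bm{y}$ and $\bm{u}$ of the convex set $\Pol_L$.
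\end{proof}

For the theorems we use that every information matrix $\M$ has unit
diagonal, so that its eigenvalues $\lambda_1,\ldots,\lambda_p\ge0$ have
mean one. If $\M\ne\I$ and $0<\alpha<1$, then
\begin{equation}
  \label{eq:improve}
  \det\M<1
  \qquad\text{and}\qquad
  \det\bigl((1-\alpha)\M+\alpha\I\bigr)>\det\M\,.
\end{equation}
The first claim is the inequality of arithmetic and geometric means. The
second is clear for singular $\M$. Otherwise it follows from
$\prod_i((1-\alpha)\lambda_i+\alpha)\ge\prod_i\lambda_i^{1-\alpha}>\det\M$.

\begin{proof}[Proof of Theorem~\ref{thm:wide}]
  Since $\bm{z}_0\in\Pol_0$, Lemma~\ref{lem:cut} and \eqref{eq:threshold}
  show that $\bm{z}_0\in\Pol_L$ if and only if $L\le B_K$. By
  Lemma~\ref{lem:affine} this condition is necessary. If it holds,
  Carath\'eodory's theorem represents $\bm{z}_0$ as a convex combination of
  at most three of the points $\bm{v}_L,\ldots,\bm{v}_c$. The same
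  combination of the designs $\tilde\xi_k$ has the moment point of $\xi_0$,
  and hence the information matrix $\I$ by Lemma~\ref{lem:affine}. It is
  $D$-optimal by \eqref{eq:improve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:narrow}(a)]
  Let $\xi$ be $D$-optimal on $\X_L$. By \eqref{eq:sym} so is its
  symmetrization $\bar\xi$, and $\M(\bar\xi)\ne\I$ by
  Theorem~\ref{thm:wide}. Put $\bm{z}=\bm\mu(\xi)=\bm\mu(\bar\xi)$, and
  suppose that $h(\bm{z})>0$. For small $\alpha>0$ the point
  $(1-\alpha)\bm{z}+\alpha\bm{z}_0$ of $\Pol_0$ still satisfies $h\ge0$. By
  Lemma~\ref{lem:cut} it is the moment point of a symmetric invariant
  design on $\X_L$. By Lemma~\ref{lem:affine} that design has the
  information matrix $(1-\alpha)\M(\bar\xi)+\alpha\I$, and by
  \eqref{eq:improve} it is strictly better than $\bar\xi$, a contradiction.

  Thus $h(\bm{z})=0$. Since $r\le T\le t_L$ on $\X_L$, equation
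  \eqref{eq:h} forces $T\in\{r,t_L\}$ on the support of $\xi$. So $\xi$ is
  supported on $\Orb_L\cup\Orb_c$, and the $D$-optimal design $\bar\xi$ is
  one of the $\zeta_w$.
\end{proof}

This completes the proof of the two theorems as stated by \citet{FS}. What
follows concerns uniqueness and the corollaries.

\begin{proof}[Proof of Theorem~\ref{thm:narrow}(b)]
  For $L=c$ there is only one symmetric invariant design. Let $L<c$, so
  that $L+2\le K-L$, and suppose that $g=\bm{f}^\top\bm\beta$ vanishes on
  $\X_L$. Given $i<j$, fix the other coordinates with exactly $L$ of them
  equal to $+1$. All four choices of $(x_i,x_j)$ give points of $\X_L$, and
  the sum of $x_ix_j\,g(\bm{x})$ over these points is four times the
  coefficient of $x_ix_j$ in $g$. So $g$ has no interaction terms. Changing
  $x_i$ alone then shows that it has no linear terms, whence
  $\bm\beta=\bm0$. The uniform design on $\X_L$, and therefore every
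  $D$-optimal design, thus has a nonsingular information matrix.

  By strict concavity of $\log\det$, all $D$-optimal designs share this
  matrix. It determines $\E[T]=K+2\E[e_2]$, which equals $r+2w(t_L-r)$
  under $\zeta_w$. Hence $w^*$ is unique, and (a) gives the uniqueness of
  the design. Finally, $T-t_k$ is a nontrivial linear combination of the
  components of $\bm{f}$ that vanishes on $\Orb_k$. Designs on one
  symmetric orbit are therefore singular, which excludes $w^*=0$ and
  $w^*=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weights}]
  By Lemma~\ref{lem:affine} it suffices to obtain the moment point
  $\bm{z}_0$. For $L=B_K$ the given design has $\E[T]=K$, and $h$ vanishes
  both at its moment point and at $\bm{z}_0$. So the two points coincide.

  Let $L<B_K$, which implies $K\ge4$. The interval $[\sqrt K,\sqrt\tau]$
  contains an integer $s$ of the same parity as $K$: for $K\ge9$ its length
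  is at least two, and for $K=4,\ldots,8$ take $s=2,3,4,3,4$. Then
  $\ell=(K-s)/2$ satisfies $r<K\le t_\ell\le\tau<t_L$.

  For any such $\ell$ let $q_L,q_\ell,q_c$ be the quadratic Lagrange
  polynomials for the nodes $t_L,t_\ell,t_c$. The numbers
  $W_k=\E_{\xi_0}[q_k(T)]$ satisfy $\sum_kW_kt_k^j=\E_{\xi_0}[T^j]$ for
  $j=0,1,2$. The computation preceding \eqref{eq:threshold} gives
  $\E_{\xi_0}[(T-r)(t-T)]=(K-r)(t-\tau)$ for every real $t$. This yields
  the stated values of $W_L$ and $W_\ell$, which are nonnegative. Under
  $\xi_0$ the statistic $T$ has mean $K$ and variance $2K(K-1)$, so
  \begin{equation*}
    W_c=\frac{(t_L-K)(t_\ell-K)+2K(K-1)}{(t_L-r)(t_\ell-r)}>0\,.\qedhere
  \end{equation*}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:criteria}]
  We use the averaging argument of \citet{Kiefer}. If $\M$ is an
  information matrix, the diagonal matrices formed from the $p$ cyclic
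  shifts of its eigenvalues have the average $\I$. Hence
  $\Phi(\I)\ge\Phi(\M)$, which proves the first claim.

  Let $L>B_K$ and $\bm{z}=\bm\mu(\xi)$. As $h(\bm{z})\ge0>h(\bm{z}_0)$,
  there is an $\alpha\in[0,1)$ for which $h$ vanishes at
  $(1-\alpha)\bm{z}+\alpha\bm{z}_0$. By Lemma~\ref{lem:cut} and
  \eqref{eq:h} this is the moment point of some $\zeta_w$. By
  Lemma~\ref{lem:affine}, $\M(\zeta_w)=(1-\alpha)\M(\bar\xi)+\alpha\I$.
  This is a convex combination of $\I$ and of matrices
  $\mathbf{Q}\M(\xi)\mathbf{Q}^\top$, at each of which $\Phi$ is at least
  $\Phi(\M(\xi))$. Concavity finishes the proof.
\end{proof}

\end{document}
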